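# The width of tractable optimality intervals for clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimality interval for a K-means clustering is a model-free proof that every equally good clustering differs from it on at most a fraction $\varepsilon$ of the points. We ask how narrow a tractable interval can be, and we give a new distribution free method based on eigenvalues computed near the cluster boundaries.

Take $n=d^\alpha$ points from a well separated mixture of $K$ Gaussians in $\mathbb R^d$. The equally good competitors of the output of Lloyd's algorithm differ from it on $\tilde O(d)$ points. The semidefinite interval of Meilă and Zhang leaves a constant fraction of the points undecided. Our method leaves $\tilde O(d^2)$, and we prove that low-degree certificates must leave $\tilde\Omega(\min\{n,d^2\})$. For noninteger $\alpha$ we also find the separation at which any guarantee becomes available. It is of order $K^{1/(2\lfloor\alpha\rfloor)}$, although separation of order $\sqrt{\log K}$ already makes the clustering stable.

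The lower bounds are unconditional for a class of polynomial certificates that contains our method. For arbitrary efficient algorithms they are evidence rather than proof.

## 1 Introduction

A user who has run a clustering algorithm would like to know whether a very different partition fits the data equally well. Meilă (2006, 2018) and Meilă and Zhang (2021) showed that this can sometimes be ruled out without any model. Their Sublevel Set (SS) method solves a convex program and returns an *optimality interval* (OI), a ball around the given clustering that contains all clusterings of no greater loss.

They left open whether all clusterable data can receive such a guarantee, and where the thresholds lie. They also observed that their intervals hardly change as the sample grows. This paper answers these questions for Gaussian mixtures, within a broad class of certificates. Intervals can be made to shrink with $n$. However, clusterable data need not admit a low-degree guarantee, even when the clusters are easy to find.

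### 1.1 Framing the problem

**Validity and width.** An OI must be valid for every data set. A model is used only to measure its width. We use the spherical Gaussian mixture with fixed separation, so that the clusters overlap slightly.

**Undecided points.** An interval $\varepsilon$ allows a competitor to relabel $\varepsilon n$ points. We call this the number of undecided points. Our results have the following form, where a tilde hides logarithmic factors.

**Validation Theorem $(*)$.** *Let $n=d^\alpha$, with $\alpha>1$ not an integer. For a clustering computed by Lloyd's algorithm from a good start:*

| | true stability | certified stability |
|---|---|---|
| separation needed, for large $K$ | $O(\sqrt{\log K})$ | $\Theta\big(K^{1/(2\lfloor\alpha\rfloor)}\big)$ |
| undecided points, above that separation | $\tilde O(d)$ | $\tilde\Theta(\min\{n,d^2\})$ |

*The upper bounds in the last column are attained in polynomial time. The lower bounds hold for all certificates of polylogarithmic degree.*

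Thus the true radius of the sublevel set tends to zero once $n\gg d$, while a certified radius does so only once $n\gg d^2$. No fixed amount of separation closes this gap.

**Why $d^2$ appears.** Moving a point across a boundary costs its margin. It also shifts two centroids, which lowers the loss. If only second moments of the noise are known, each dyadic range of margins can recover a fixed fraction of the cost, and enough ranges together recover all of it. Fourth moments make these contributions summable. A fourth moment can be certified in a layer with more than $d^2$ points. In a thinner layer, a better clustering can be hidden.

Section 2 gives definitions and Section 3 presents the method. Section 4 contains the upper and lower bounds. Sections 5 and 6 discuss earlier work and limitations. All proofs are in the Appendix.

## 2 Preliminaries and definitions

**Clusterings and stability.** The data $x_1,\dots,x_n\in\mathbb R^d$ are the rows of a matrix $A$, and $\hat E$ denotes the average over $i\in[n]$. A clustering $\mathcal C$ has $K\ge2$ nonempty clusters, labels $\ell(i)$, relative sizes $p_k$ and centroids $\mu_k$. Its loss is
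$$\operatorname{Loss}(\mathcal C)=\hat E|x-\mu_\ell|^2=\hat E|x|^2-\sum_kp_k|\mu_k|^2. \tag{1}$$
Primes refer to a second clustering $\mathcal C'$. The distance $d^{EM}(\mathcal C,\mathcal C')$ is the fraction of points whose labels differ under the best matching of clusters. Put
$$\operatorname{Rad}(\mathcal C,\Delta)=\max\{d^{EM}(\mathcal C,\mathcal C'):\operatorname{Loss}(\mathcal C')\le\operatorname{Loss}(\mathcal C)+\Delta\}.$$
An OI is an upper bound on this radius.

**Boundary layers.** The *gap* $\gamma(x)$ is the second smallest of the numbers $|x-\mu_k|^2$ minus the smallest. Write $\gamma_i=\gamma(x_i)$ and define
$$S(t)=\{i:\gamma_i\le t\},\qquad \Gamma=\hat E\big[|x-\mu_\ell|^2-\min_k|x-\mu_k|^2\big].$$
One iteration of Lloyd's algorithm lowers the loss by at least $\Gamma$. At a fixed point, $\Gamma=0$.

**Spread sets.** Vectors $y_i$, $i\in S$, are *$(j,\sigma,\eta)$-spread* if every $F\subseteq S$ with $|F|=\varphi n$ satisfies
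$$|\hat E[y1_F]|\le\sigma\varphi^{1-1/(2j)}+\sqrt{\eta\varphi}.$$
For a polynomial $p$, let $\|p\|^2=Ep(g)^2$ with $g\sim N(0,I_d)$. Set
$$\lambda_j(y;S)=\max\{\hat E[p(y)^21_S]:\deg p\le j,\ \|p\|=1\}.$$
This is the top eigenvalue of $\hat E[h_j(y)h_j(y)^T1_S]$, where $h_j$ lists the $O(d^j)$ orthonormal Hermite polynomials of degree at most $j$.

**Proposition 1.** *For any vectors $y_i$ we have $|S|\le n\lambda_j(y;S)$. The vectors $(1,y_i)$, $i\in S$, and hence the $y_i$, are $(j,\sigma,0)$-spread with $\sigma^{2j}=(2j-1)!!\,\lambda_j(y;S)$.*

## 3 The Boundary Layer method: proving stability via eigenvalues

The method has two steps. The first excludes distant competitors, and the second examines the boundary. Nothing in this section assumes a distribution.

### 3.1 A first optimality interval

Let $r_i=x_i-\mu_{\ell(i)}$ and $\theta=\frac18\min_{k\ne l}|\mu_k-\mu_l|^2$. Put
$$\omega_i=\min_{k\ne\ell(i)}\Big\{\tfrac12|\mu_k-\mu_{\ell(i)}|^2-2\langle\mu_k-\mu_{\ell(i)},r_i\rangle\Big\},\qquad\xi=\hat E(\theta-\omega)_+.$$

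**Theorem 2.** *Suppose the $r_i$ are $(j,\sigma,\eta)$-spread and*
$$\beta:=\frac{\theta p_{\min}}{p_{\min}+p_{\max}}-16\sigma^2\Big(\frac2{p_{\min}}\Big)^{1/j}>0.$$
*Then $\operatorname{Rad}(\mathcal C,\Delta)\le\varepsilon_0:=(\Delta+\xi+8K\eta)/\beta$.*

### 3.2 Narrowing the interval

Write $\tilde x_i=(1,x_i)$. Let $t_0\le1$ be a power of two.

**Theorem 3.** *Suppose that $\operatorname{Rad}(\mathcal C,\Delta)\le\varepsilon_0\le p_{\min}/2$, that $\eta\le\kappa t_0$, and that:*

1. *for each power of two $t\in[t_0,1]$, we have $|S(t)|\le\kappa tn$, and the $\tilde x_i$, $i\in S(t)$, are $(2,(\kappa t)^{1/4},\eta)$-spread;*
2. *the $\tilde x_i$, $i\in[n]$, are $(2,M,\eta)$-spread.*

*Put $a=8K(1+\max_k|\mu_k|^2)/p_{\min}$ and $b=\sqrt\kappa+M\varepsilon_0^{1/4}$. If $34b\sqrt a\le1$, then*
$$\operatorname{Rad}(\mathcal C,\Delta)\le\varepsilon_1:=12\kappa t_0+34b\sqrt{\Delta+2\Gamma},$$
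$$\operatorname{Loss}(\mathcal C)-\min\operatorname{Loss}\le5\Gamma+288a\kappa^2t_0^2. \tag{2}$$

By Proposition 1, the hypotheses can be checked with $\eta=0$. This gives the *Boundary Layer (BL) method*.

> **Input:** data, clustering $\mathcal C$, tolerance $\Delta\ge0$, integer $j\ge1$.
>
> 1. Set $\sigma^{2j}=(2j-1)!!\,\lambda_j(r;[n])$. If $\beta\le0$, give no guarantee. Otherwise compute $\varepsilon_0$.
> 2. Let $t_0$ be the largest power of two at most $\min\{1,d^2\log^4n/n\}$. Set $M^4=3\lambda_2(x;[n])$ and $\kappa=\max_t3\lambda_2(x;S(t))/t$, over the powers of two in $[t_0,1]$.
> 3. If $\varepsilon_0\le p_{\min}/2$ and $34b\sqrt a\le1$, return $\min\{\varepsilon_0,\varepsilon_1\}$. Otherwise return $\varepsilon_0$.

The method computes $O(\log n)$ eigenvalues, so it runs in polynomial time for fixed $j$. The Hermite basis is suited to noise of unit scale. That choice affects the width of the interval but never its validity.

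## 4 Optimality intervals for Gaussian mixtures

**Assumption 1.** The points are i.i.d., with $x_i=m_{\ell^*(i)}+g_i$. The noise $g_i\sim N(0,I_d)$ is independent of the label $\ell^*(i)$. The label probabilities $w_k$ lie in $[1/(\rho K),\rho/K]$. The means satisfy $|m_k|\le\rho\delta$ and $|m_k-m_l|\ge\delta$ for $k\ne l$. The numbers $K,\delta,\rho$ and $\alpha>1$ are fixed, $n=\lceil d^\alpha\rceil$, and $d\to\infty$.

Every mixture with distinct means has some such $\rho$. Let $\mathcal C^*$ be the clustering given by $\ell^*$, and call $\mathcal C$ *good* if $\operatorname{Loss}(\mathcal C)\le\operatorname{Loss}(\mathcal C^*)$. Throughout, $\Delta\ge0$ tends to zero and may equal zero. "W.h.p." means with probability at least $1-\exp(-d^{\Omega(1)})$.

### 4.1 The true radius and the certified radius

**Theorem 4.** *There is $c_0=c_0(\rho)$ such that, if $\delta^2\ge c_0\log K$, then w.h.p. every good $\mathcal C$ satisfies*
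$$\operatorname{Rad}(\mathcal C,\Delta)\le\frac{d\log^4n}{n}+\sqrt{\Delta+\Gamma}.$$
*After $O(\log n)$ iterations from any good start, Lloyd's algorithm gives good clusterings with $\sqrt\Gamma\le d\log^4n/n$.*

**Theorem 5.** *Let $1\le j<\alpha$ be an integer. There are $c,c_1>0$, depending only on $j$ and $\rho$, with the following property. If $\delta^2\ge c_1K^{1/j}$, then w.h.p., for every good $\mathcal C$, the BL method returns $\varepsilon\le e^{-c\delta^2}\le p_{\min}/2$. If also $\alpha>2$, then*
$$\varepsilon\le\frac{d^2\log^4n}{n}+\sqrt{\Delta+\Gamma}.$$

For comparison, let $X(\mathcal C)$ have entry $1/(np_k)$ when both points lie in cluster $k$, and zero otherwise. The SS interval is the maximum of $p_{\max}(K-\langle X(\mathcal C),X\rangle)$ over the Peng–Wei (2007) matrices
$$X\succeq0,\quad X\ge0,\quad X\mathbf 1=\mathbf 1,\quad\operatorname{trace}X=K$$
whose relaxed loss $\hat E|x|^2-\langle AA^T,X\rangle/n$ is at most $\operatorname{Loss}(\mathcal C)$.

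**Proposition 6.** *If $\delta^2\ge c_0\log K$, then w.h.p. the SS interval of every good clustering exceeds a positive constant independent of $n$ and $d$.*

### 4.2 Can any other certificate do better?

We must say where $\mathcal C$ comes from and what counts as a certificate.

**The clustering.** Suppose $\mathcal C$ is produced by an algorithm that reads $A$ through at most $d/2$ adaptively chosen products $Av$ or $A^Tu$. The algorithm may use unlimited computation, and it may be told $\ell^*$ and the means. Lloyd's algorithm uses $2K$ products per iteration. The power method is also of this form.

Let $\mathcal H$ record $\ell^*$, the algorithm's randomness, and all queries and answers. We append $4K$ products: with the cluster indicators of $\mathcal C$ and $\mathcal C^*$, and then with the $\mu_k$ and the $m_k$. Thus $\mathcal H$ determines the centroids, all gaps, and whether $\mathcal C$ is good.

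**The certificate.** A *certificate of degree $D$ for $\varepsilon$* is a nonnegative polynomial $f$ of degree at most $D$ in the entries of $A$. Its coefficients may depend arbitrarily on $\mathcal H$. On every data matrix consistent with the recorded answers, it must satisfy
$$f<1\quad\Longrightarrow\quad\operatorname{Rad}(\mathcal C,0)\le\varepsilon.$$
The certificate *succeeds* if $Ef^2\to0$. It *fails* if $E[f^2\mid\mathcal H]\ge1-o_P(1)$, so that in mean square it does no better than the constant $1$. Eigenvalue bounds lead to such certificates through traces of matrix powers.

**Proposition 7.** *In Theorem 5, let $\Delta=0$ and let $\mathcal C$ be produced as above and be good with probability tending to one. Then the bounds stated there have successful certificates of degree $O(\log n)$.*

Call $\mathcal C$ *nondegenerate* if its centroids are bounded, while their mutual distances and $p_{\min}$ are bounded below, by fixed positive constants. In Theorem 4, w.h.p. all good clusterings are nondegenerate (Proposition 11).

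**Theorem 8.** *Fix any $\delta>0$, and let $\mathcal C$ be nondegenerate with probability tending to one. There is a constant $\varepsilon_*>0$ such that every certificate of degree $D$ for $\varepsilon\le\varepsilon_*$ fails if*
$$D\,(\varepsilon n+d\log^2n)=o(d^2).$$

For $\alpha>2$ this matches Theorem 5 up to logarithms. For $\alpha<2$, a constant fraction of the points stays undecided even at degree $d^{\Omega(1)}$.

**Theorem 9.** *Let $j=\lfloor\alpha\rfloor$. There are $c_2>0$ and $K_0$, depending only on $j$ and $\rho$, with the following property. If $K\ge K_0$ and $\delta^2\le c_2K^{1/j}$, then every certificate of degree $D=o(d^{(j+1-\alpha)/j})$ for a fixed $\varepsilon<1-1/K$ fails.*

The distance between two clusterings never exceeds $1-1/K$. So in the range $c_0\log K\le\delta^2\le c_2K^{1/j}$, the true radius of Lloyd's output tends to zero, yet no low-degree certificate improves on the trivial bound by a constant.

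## 5 Related work

**Distribution free guarantees.** The closest work is that of Meilă (2006, 2018) and Meilă and Zhang (2021). Ben-David (2015) asked for efficiently testable conditions for optimality. The certificates of Iguchi et al. (2017) and Li et al. (2020) prove exact optimality when an empty margin separates the clusters. The deterministic bounds of Li and Cao (2026) assume disjoint enclosing balls. These conditions fail for large samples under Assumption 1.

**Recovering mixtures.** Fei and Chen (2018) and Giraud and Verzelen (2019) obtain exponentially small error for semidefinite relaxations when $\delta^2\gtrsim K$. The decomposition behind Theorem 2 follows theirs. Hopkins and Li (2018) and Kothari, Steinhardt and Steurer (2018) used certified higher moments to reduce the separation. Liu and Li (2022) cluster efficiently at nearly $\sqrt{\log K}$, without a certificate. The lower bounds of Davis, Díaz and Wang (2021), who find a $d^2$ barrier when the covariance is unknown, and of Carpentier and Verzelen (2026), concern finding clusters. Ours hold even when the true labels are given.

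**Certifying moments.** Spread sets are a form of resilience (Steinhardt, Charikar and Valiant, 2018). Fourth moment certificates from $d^2$ points are due to Barak et al. (2012), and Diakonikolas et al. (2024) improve on them for sparse subsets. Moment tests near a hyperplane appear in testable learning (Diakonikolas et al., 2023; Gollakota et al., 2024). Pollard (1982) and Levrard (2015) use boundary conditions to analyze K-means in the population.

**Lower bounds.** We use quiet planting (Bandeira, Kunisky and Wein, 2020) with hidden moment-matching directions (Diakonikolas, Kane and Stewart, 2017). The second moment calculation is standard; see Mao and Wein (2021) and Damian, Lee and Bruna (2025). The new step is to plant across many scales of the *computed* boundary, while preserving everything the clustering algorithm has seen. For this we use Gaussian conditioning (Bolthausen, 2014; Bayati and Montanari, 2011).

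## 6 Discussion

**Reading a failed validation.** Failure to obtain an OI need not suggest instability. In the range identified after Theorem 9, stable data have unstable counterparts that produce the same run of the clustering algorithm and that low-degree polynomials cannot distinguish from them.

**Limitations.** The lower bounds concern the clusterings and certificates of Section 4.2, with success measured in mean square. The widths are proved only for spherical Gaussian noise. We have not optimized constants or logarithms, and we report no experiments.

## Appendix: Proofs

We use three standard results.

- **Hypercontractivity.** If $\deg p\le j$ and $q\ge2$, then $(E|p(g)|^q)^{1/q}\le(q-1)^{j/2}\|p\|$.
- **Matrix Chernoff** (Tropp, 2012). Consider a sum of independent positive semidefinite $N\times N$ matrices, each of norm at most $R$, whose mean has norm at most $m$. For $0<s\le1$, its norm exceeds $(1+s)m$ with probability at most $Ne^{-s^2m/(3R)}$.
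- **Relative deviations** (Vapnik and Chervonenkis; see Boucheron et al., 2005). In a class of VC dimension at most $v$, with probability at least $1-e^{-v}$ every set $U$ satisfies $|\hat E1_U-P(U)|\le P(U)/2+O(v\log n/n)$.

When $\delta^2\ge c_0\log K$, call a quantity *tiny* if it is at most $e^{-c\delta^2}$, with $c>0$ depending only on $\rho$ (and on $j$ in Theorem 5). For $c_0$ large enough, a tiny quantity remains tiny after multiplication by a fixed polynomial in $K$ and $\delta$.

We begin with four auxiliary propositions.

**Proposition 10 (noise).** *W.h.p. the following hold.*

*(a) Every $F$ with $|F|=\varphi n$ satisfies $|\hat E[g1_F]|\le\varphi\sqrt{2\log(e/\varphi)}+\sqrt{6\varphi d/n}$.*

*(b) Fix $j<\alpha$ and $\zeta>0$. For all $p$ with $\deg p\le j$ and $\|p\|=1$, all $k$, and all $|F|\le\zeta n$,*
$$\hat E[p(g)^21_{\ell^*=k}]\le w_k+o(1),\qquad\hat E[p(g)^21_F]\le(1+9^j)\sqrt\zeta+o(1).$$

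**Proposition 11 (good clusterings).** *If $\delta^2\ge c_0\log K$, then w.h.p. every good $\mathcal C$, suitably labeled, has $p_k\in[w_k/2,2w_k]$ and $|\mu_k-m_k|\le1$. Moreover $d^{EM}(\mathcal C,\mathcal C^*)$, $\xi$ and $\operatorname{Rad}(\mathcal C,\Delta)$ are tiny.*

For fixed centers $\mu_1,\dots,\mu_K$, let $\Lambda(t)$ be the supremum of $E[p(x)^21_{\gamma(x)\le t}]$ over $\deg p\le2$, $\|p\|=1$.

**Proposition 12 (layers).**

*(a) If $\delta^2\ge c_0\log K$ and all $|\mu_k-m_k|\le1$, then $\sup_{t\le1}\Lambda(t)/t$ is tiny. Also $\Lambda(\infty)=O((1+\rho\delta)^4)$.*

*(b) W.h.p., for all centers and all $t\in(0,\infty]$,*
$$\lambda_2(x;S(t))\le2\Lambda(t)+O(d^2\log^3n/n).$$
*Moreover $|S(t)|\le\sigma^4n$ and the $\tilde x_i$, $i\in S(t)$, are $(2,\sigma,\eta)$-spread, where $\sigma^4=6\Lambda(t)+O(d\log^3n/n)$ and $\eta=O(d\log n/n)$.*

*(c) There are constants $c_3,c_4,t_1>0$ such that w.h.p., for all nondegenerate clusterings and all $d\log^2n/n\le t\le t_1$,*
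$$|S(t)\setminus S(t/2)|\ge c_3tn,\qquad|S(t)|\le c_4tn.$$

**Proposition 13 (planting).** *Fix integers $j,q\ge1$. Let $\mathcal H$ determine a set $J$ with $|J|\le N$, and laws $\nu_i$ on $\mathbb R^q$. Suppose $\nu_i=N(0,I_q)$ for $i\notin J$. For $i\in J$, suppose $\nu_i$ has density at most a fixed constant relative to $N(0,I_q)$, and has the same moments up to degree $2j+1$. Let $Y$ have independent rows $Y_i\sim\nu_i$.*

*Then there are a random data matrix $A'$ and a random $d\times q$ matrix $W$ with orthonormal columns such that:*

*(a) $A'$ is consistent with the answers in $\mathcal H$, and $W^T\mu_k=0$ for all $k$;*

*(b) $E\|A'W-Y\|_F^2=O(d)$;*

*(c) if $ND^j=o(d^{j+1})$, and $\operatorname{Rad}(\mathcal C,0)>\varepsilon$ on $A'$ with probability tending to one, then every certificate of degree $D$ for $\varepsilon$ fails.*

**Proof of Proposition 1.** The constant polynomial gives the first claim. For a unit vector $(u_0,u)$, the binomial expansion gives $E(u_0+\langle u,g\rangle)^{2j}\le(2j-1)!!$. Apply the definition of $\lambda_j$ to $(u_0+\langle u,y\rangle)^j$ and use Hölder's inequality on $F$. ∎

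**Proof of Theorem 2.** Match the labels of $\mathcal C'$ optimally to those of $\mathcal C$, and put $\varepsilon=d^{EM}(\mathcal C,\mathcal C')$. Let $\pi_{lk}$ be the fraction of cluster $l$ of $\mathcal C'$ that lies in cluster $k$ of $\mathcal C$. Substitute $x=\mu_\ell+r$ in (1). Since the residuals sum to zero on each cluster of $\mathcal C$,
$$\operatorname{Loss}(\mathcal C')-\operatorname{Loss}(\mathcal C)=\hat E\sum_k\pi_{\ell'k}\Big(\tfrac12|\mu_k-\mu_\ell|^2-2\langle\mu_k-\mu_\ell,r\rangle\Big)-\sum_l\frac{|\hat E[r1_{\ell'=l}]|^2}{p'_l}.$$

The first term is at least $\theta\hat E(1-\pi_{\ell'\ell})-\xi$. Also
$$\hat E(1-\pi_{\ell'\ell})=\sum_lp'_l\Big(1-\sum_k\pi_{lk}^2\Big)\ge\sum_lp'_l\big(1-\max_k\pi_{lk}\big)=:\bar e.$$
Map each $l$ to a maximizing $k$, and suppose this map misses $m$ labels. Then $\bar e\ge mp_{\min}$, and at most $m$ labels are hit more than once. Turning the map into a permutation therefore adds error at most $mp_{\max}$. Hence $\varepsilon\le(1+p_{\max}/p_{\min})\bar e$.

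For the second term, let $e_l$ be the relative size of the symmetric difference of the two clusters labeled $l$. Thus $\sum_le_l=2\varepsilon$. With $s=\min\{e_l,p'_l\}$, the spread property gives
$$|\hat E[r1_{\ell'=l}]|^2\le8(\sigma^2s^{2-1/j}+\eta s).$$
If $p'_l\ge p_{\min}/2$, then $s^{2-1/j}/p'_l\le e_l(p'_l)^{-1/j}$. Otherwise $e_l>p_{\min}/2$ and $s^{2-1/j}/p'_l\le(p_{\min}/2)^{1-1/j}$. In both cases the ratio is at most $e_l(2/p_{\min})^{1/j}$.

The difference of losses is therefore at least $\beta\varepsilon-\xi-8K\eta$. ∎

**Proof of Theorem 3.** For any $\mathcal C'$, put
$$\Gamma'=\hat E\big[|x-\mu_{\ell'}|^2-\min_k|x-\mu_k|^2\big],\qquad v_k=\hat E[(x-\mu_k)(1_{\ell'=k}-1_{\ell=k})].$$
Since $v_k=p'_k(\mu'_k-\mu_k)$,
$$\operatorname{Loss}(\mathcal C')-\operatorname{Loss}(\mathcal C)=\Gamma'-\Gamma-\sum_k|v_k|^2/p'_k. \tag{3}$$

Now let $\operatorname{Loss}(\mathcal C')\le\operatorname{Loss}(\mathcal C)+\Delta$ and match labels optimally. Let $F=\{\ell'\ne\ell\}$, so that $|F|\le\varepsilon_0n$ and $p'_k\ge p_{\min}/2$. Define
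$$V=\max_{F'\subseteq F}|\hat E[\tilde x1_{F'}]|,\qquad H=\hat E[\gamma1_F].$$
The first coordinate of $\tilde x$ gives $|F|/n\le V$. Also $|v_k|\le2V\sqrt{1+|\mu_k|^2}$, so the sum in (3) is at most $aV^2$. Each point of $F$ has two different labels, so
$$H\le\Gamma+\Gamma'\le\Delta+2\Gamma+aV^2. \tag{4}$$

To bound $V$, split $F'$ into its part in $S(t_0)$ and its parts in the bands $S(t)\setminus S(t/2)$, for $t=2t_0,4t_0,\dots$. The part in band $t$ has relative size $\varphi_t\le2H/t$.

- The part in $S(t_0)$ contributes at most $2\kappa t_0$.
- The parts with $t_0<t\le1$ are empty unless $\kappa,H>0$. Put $t_*=\sqrt{2H/\kappa}$ and $y=t/t_*$. Then $\varphi_t\le\kappa t_*\min\{y,1/y\}$, and the band contributes at most
$$\kappa t_*\min\{y,y^{-1/2}\}+\kappa\sqrt{t_0t_*}\min\{y,1/y\}^{1/2}.$$
These geometric series sum to at most $5.5\kappa t_*+7\kappa\sqrt{t_0t_*}\le3.5\kappa t_0+13\sqrt{\kappa H}$.
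- A band with $t>1$ contributes at most $(M\varepsilon_0^{1/4}+\sqrt\kappa)\sqrt{2H/t}$. These sum to at most $3.5b\sqrt H$.

Thus $V\le6\kappa t_0+17b\sqrt H$. By (4) and $17b\sqrt a\le1/2$, we get $V\le\varepsilon_1$.

For an optimal $\mathcal C'$, the argument applies with $\Delta=0$. Then (3) bounds the excess loss of $\mathcal C$ by $\Gamma+aV^2\le5\Gamma+288a\kappa^2t_0^2$. ∎

**Proof of Proposition 10.** (a) If $|F|=m$, then $m^{-1/2}\sum_Fg_i$ is standard Gaussian. Its norm exceeds $\sqrt d+\sqrt{2m\log(en/m)}+\sqrt{2d}$ with probability at most $(en/m)^{-m}e^{-d}$. Take a union bound.

(b) By rotation invariance, $|h_j(g)|^2=O((d+|g|^2)^j)$. W.h.p. all $|g_i|^2\le2d$. Matrix Chernoff, applied to the summands truncated on this event, gives the first bound because $n/d^j=d^{\Omega(1)}$.

For the second, put $T=\zeta^{-1/2}$. Then
$$\hat E[p^21_F]\le T\zeta+\hat Ep^2-\hat E\min\{p^2,T\}.$$
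By symmetrization and contraction, the largest deviation of the last term from its mean has expectation $O(\sqrt{Td^j/n})$. By bounded differences it is $o(1)$ w.h.p. Finally, $\hat Ep^2\le1+o(1)$ and $E\min\{p^2,T\}\ge1-Ep^4/T\ge1-9^j/T$. ∎

**Proof of Proposition 11.** First let $\mathcal C$ be any clustering that differs from $\mathcal C^*$ on a tiny fraction $\zeta$ of the points. The bounds on $p_k$ are immediate. Proposition 10(b) gives $\hat E\langle u,g\rangle^2\le2$ for all unit $u$. Hence
$$p_k|\mu_k-m_k|\le2\rho\delta\zeta+\sqrt{2\zeta}+o(1),$$
and so $|\mu_k-m_k|\le1$.

We next show that $\xi$ is tiny. Let $D_{kl}=|\mu_l-\mu_k|$ and $u_{kl}=(\mu_l-\mu_k)/D_{kl}$. If $\ell(i)=\ell^*(i)=k$ and $\delta\ge22$, then
$$(\theta-\omega_i)_+\le\sum_{l\ne k}2D_{kl}\big(\langle u_{kl},g_i\rangle-\delta/8\big)_+.$$
For $s>0$, Proposition 10(a) gives, uniformly in unit $u$,
$$\hat E(\langle u,g\rangle-s)_+\le\sup_\varphi\varphi\big(\sqrt{2\log(e/\varphi)}-s\big)+o(1)\le e^{-s^2/2}/s+o(1).$$
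So these points contribute a tiny amount to $\xi$. By Cauchy–Schwarz the other points contribute $O(\delta^2\zeta+K^2\delta\sqrt\zeta)$, which is also tiny.

Now apply Theorem 2 to $\mathcal C^*$. We have $\log(e/\varphi)\le j\varphi^{-1/j}$, and the centroids of $\mathcal C^*$ are within $O(\sqrt{d/n})$ of the means. By Proposition 10(a), its residuals are $(j,\sqrt{2j},O(d/n))$-spread for every $j\ge1$. The choice $j=\lceil\log(2/p_{\min})\rceil$ gives $\beta\ge1$ when $c_0$ is large. Thus $\operatorname{Rad}(\mathcal C^*,\Delta)$ is tiny.

Every good $\mathcal C$ is therefore covered by the first two paragraphs. The triangle inequality gives $\operatorname{Rad}(\mathcal C,\Delta)\le2\operatorname{Rad}(\mathcal C^*,\Delta)$. ∎

**Proof of Proposition 12.** For $\deg p\le j$, the Hermite expansion gives $\|\langle s,\nabla p\rangle\|\le\sqrt j\,|s|\,\|p\|$. Taylor's formula then gives
$$\|p(\cdot+s)\|\le e^{\sqrt j}(1+|s|)^j\|p\|. \tag{5}$$

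(a) The bound on $\Lambda(\infty)$ follows from (5). Let $x=m_k+g$ have gap at most $t\le1$. Some $l\ne k$ then satisfies $|x-\mu_l|^2\le|x-\mu_k|^2+1$, which forces $\langle u_{kl},g\rangle\ge\delta/4$. Also $x$ lies within $t$ of the bisector of its two nearest centers.

The event is thus covered by at most $K^3$ events of the following kind: a two-dimensional projection $y$ of $g$ lies in a strip of width $2t$, and $|y|\ge\delta/4$. For a quadratic $p$, Cauchy–Schwarz in the Hermite expansion gives $E[p(g)^2\mid y]=O(1+|y|^4)\|p\|^2$. The Gaussian integral of $1+|y|^4$ over such a region is $O(te^{-\delta^2/64})$. Together with (5), this proves (a).

(b) We first control large values, by a decoupling argument in the style of Adamczak et al. (2010). Put $H_i=h_2(x_i)$. W.h.p. all $|H_i|=O(d)$. By hypercontractivity and (5), there is a constant $\psi$ with $E\exp(|\langle H_i,v\rangle|/\psi)\le2$ for all unit $v$.

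Take disjoint sets $I,I'$ with $|I|\le|I'|=m$, and a signed sum $v=\sum_I\pm H_i$. Conditionally on $v$, the inequality
$$\sum_{i\in I'}|\langle H_i,v\rangle|\le\psi(6m\log n+d)|v|$$
fails with probability at most $2^mn^{-6m}e^{-d}$. There are at most $(2n+1)^mn^m$ choices, so w.h.p. all these inequalities hold.

Let $R_m$ be the largest norm of a signed sum of at most $m$ of the $H_i$. Split its terms into two parts at random. The off-diagonal part of the squared norm is four times the expected inner product of the two partial sums. Hence
$$R_m^2\le O(md^2)+4\psi(6m\log n+d)R_m,$$
and $R_m=O(d\sqrt m+m\log n)$.

For $\deg p\le2$ and $\|p\|=1$, the $m$-th largest $|p(x_i)|$ is at most $R_m/m=O(d/\sqrt m+\log n)$. So for some $T=O(\log n)$, uniformly in $p$,
$$\hat E[p^21_{|p|>T}]=O(d^2\log n/n).$$
The sets $\{\gamma\le t,\ p^2>s\}$ are Boolean combinations of boundedly many halfspaces in the features $h_2$. They form a class of VC dimension $O(d^2)$. Integrating the relative deviation bound over $0<s<T^2$ gives
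$$\hat E[\min\{p^2,T^2\}1_{S(t)}]\le2\Lambda(t)+O(d^2\log^3n/n).$$
Adding the last two displays proves the first claim.

For the second claim, let $p=\langle u,\tilde x\rangle$ with $|u|=1$, so that $\|p^2\|^2\le3$. By Proposition 10(a), the $m$-th largest $|p(x_i)|$ is $O(\sqrt{d/m}+\sqrt{\log n})$. So $\hat E[p^21_{|p|>T}]=O(d\log n/n)$ for some $T=O(\sqrt{\log n})$. The VC dimension is now $O(d)$, and the same integration gives
$$\hat E[\min\{p^4,T^4\}1_{S(t)}]\le6\Lambda(t)+O(d\log^3n/n).$$
On $F\subseteq S(t)$, apply Hölder's inequality where $|p|\le T$ and Cauchy–Schwarz elsewhere. This gives the spread property. Taking $p=1$ bounds $|S(t)|$.

(c) The set $\{\gamma\le t\}$ lies in $K^2$ slabs of width $O(t)$, so it has probability $O(t)$.

Let the closest two centers be at distance $L$. Every other center is at least $\sqrt3L/2$ from their midpoint. Project $x$ onto the span of the centers. If the projection is within $L/10$ of the midpoint, then $\gamma(x)$ is $2L$ times the distance to the bisector. On that ball the projected density is bounded below, uniformly over bounded centers. Hence $P(t/2<\gamma\le t)=\Omega(t)$ for small $t$. The relative deviation bound, with VC dimension $O(d)$, transfers both estimates to the sample. ∎

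**Proof of Theorem 4.** Apply Theorem 3, with $t_0$ the largest power of two at most $d\log^4n/n$. Proposition 11 supplies a tiny $\varepsilon_0$. By Proposition 12(a,b), the hypotheses hold with a fixed tiny $\kappa$, with $M=O(\rho\delta)$, and with $\eta=o(t_0)$. Then $b$ is tiny and $a$ is polynomial in $K$ and $\delta$. So $34b\sqrt a\le1$ and $\varepsilon_1\le t_0+\sqrt{\Delta+\Gamma}$.

Lloyd's algorithm does not increase the loss. It cannot empty a cluster, since refilling that cluster with one point would contradict Proposition 11. Its iterates are therefore good.

Let $e_s$ be the excess of the $s$-th iterate over the optimal loss. By (2),
$$e_{s+1}\le\tfrac45e_s+58a\kappa^2t_0^2.$$
Here $a\kappa^2$ is tiny and $e_0\le\hat E|x|^2=O(d)$. After $O(\log n)$ steps, $\Gamma\le e_s\le t_0^2$. ∎

**Proof of Theorem 5.** For large $c_1$, the hypothesis implies $\delta^2\ge c_0\log K$. We have $r_i=g_i+m_{\ell^*(i)}-\mu_{\ell(i)}$, and the shift takes at most $K^2$ values.

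Where $\ell=\ell^*=k$, the shift has norm at most one. By (5) and the first bound of Proposition 10(b), these points together contribute to $\lambda_j(r;[n])$ at most a constant depending only on $j$.

The remaining points form a tiny fraction, and their shifts have norm $O(\rho\delta)$. By (5) and the second bound of Proposition 10(b), their contribution is tiny.

Thus $\sigma$ is bounded in terms of $j$ alone. For large $c_1$ we get $\beta\ge1$, and $\varepsilon_0$ is tiny.

If $\alpha>2$, Proposition 12(a,b) shows that the computed $\kappa$ is tiny and that $M=O(\rho\delta)$. The test in Step 3 then passes, and $\varepsilon_1\le t_0+\sqrt{\Delta+\Gamma}$. ∎

**Proof of Proposition 6.** Fix a small constant $t$. By Proposition 12(c) and the pigeonhole principle, there are $k\ne l$ and a subset $I$ of cluster $k$ on which $|x-\mu_l|^2-|x-\mu_k|^2\le t$, with $\varphi=|I|/n\in[c_3t/K^2,c_4t]$.

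Assign each point of $I$ half to $k$ and half to $l$, and keep the other labels. With membership vectors $q_1,\dots,q_K$, put $X_0=\sum_sq_sq_s^T/(\mathbf 1^Tq_s)$. Its relaxed loss is at most $\operatorname{Loss}(\mathcal C)+t\varphi/2$. It satisfies the Peng–Wei constraints except that its trace is $K-\tau$, where
$$\tau=\frac{|I|}4\Big(\frac1{\mathbf 1^Tq_k}+\frac1{\mathbf 1^Tq_l}\Big)\in[\varphi,O(\varphi)].$$

On cluster $l$, let $v_i$ be the sign of the first coordinate of $x_i$ minus its median over that cluster. Let $v_i=0$ elsewhere. For small $t$, the matrix $X=X_0+\tau vv^T/|v|^2$ satisfies all the constraints.

The first coordinate has a bounded density and $p_l$ is bounded below. So $|\hat E[vx]|\ge c'$ for a constant $c'>0$ independent of $t$. The added term lowers the relaxed loss by at least $c'^2\varphi$, which makes $X$ feasible once $t\le2c'^2$. Finally, $K-\langle X(\mathcal C),X\rangle\ge\varphi/2$. ∎

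**Proof of Proposition 7.** Apart from its $O(\log n)$ eigenvalues, everything the BL method uses is determined by $\mathcal H$. Set $f=1$ if $\mathcal C$ is not good, or if these other quantities violate the bounds of Proposition 11.

Otherwise, let $\Sigma_s$ be the positive semidefinite matrices whose top eigenvalues are used. Their entries are polynomials of bounded degree in $A$. The proof of Theorem 5 gives nonrandom bounds $b_s\ge1/n$ on their norms w.h.p., and its conclusion survives doubling these bounds. Put
$$f=\sum_s\operatorname{trace}\big(\Sigma_s/(2b_s)\big)^m,$$
where $m$ is a sufficiently large multiple of $\lceil\log n\rceil$.

If $f<1$, all the doubled bounds hold, so $f$ is a certificate. When the original bounds hold, $f\le1/n$. The exceptional event has probability $\exp(-d^{\Omega(1)})$, while $Ef^4\le\exp(O(\log^2n))$. Cauchy–Schwarz gives $Ef^2\to0$. ∎

**Proof of Proposition 13.** Let $P$ and $Q$ project onto the orthogonal complements of the queried vectors in $\mathbb R^n$ and $\mathbb R^d$. Then $d':=\operatorname{rank}Q\ge d/3$ and $\operatorname{rank}(I-P)\le d$ for large $d$.

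Let $G$ be the noise matrix. Each query reveals one orthogonal component of its unexplored part and leaves the rest independent and Gaussian. By induction, conditionally on $\mathcal H$,
$$A\overset{d}{=}A_0+P\tilde GQ.$$
Here $A_0=A-PGQ$ is determined by $\mathcal H$, and the rows $\tilde g_i$ of $\tilde G$ are independent standard Gaussians in the range of $Q$.

Choose $W$ uniformly among orthonormal $q$-frames in that range. Define $A'$ by replacing each $\tilde g_i$ with $WY_i+(I-WW^T)\tilde g_i$. This gives (a).

Since $Qm_k=0$ for all $k$,
$$A'W-Y=(I-P)GQW-(I-P)Y.$$
Orthonormalize the queries in $\mathbb R^n$ in the order they were made. On the directions still unexplored at that time, each answer is standard Gaussian. Hence $E\|(I-P)GQ\|_F^2\le d^2$. Averaging over $W$ bounds the mean square of the first term by $qd^2/d'$. The second has mean square at most $qd$. This gives (b).

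Let $1+\psi_i$ be the density of $\nu_i$ relative to $N(0,I_q)$. Given $W$, the likelihood ratio of the new rows is $\prod_{i\in J}(1+\psi_i(W^T\tilde g_i))$. As a function of $\tilde G$, the certificate $f$ still has degree at most $D$. It is therefore orthogonal to every product of more than $D$ of the $\psi_i$. So
$$E[f(A')\mid\mathcal H]=E[f(A)(1+\Psi)\mid\mathcal H],\qquad\Psi=\sum_{\substack{I\subseteq J\\1\le|I|\le D}}E_W\prod_{i\in I}\psi_i(W^T\tilde g_i).$$

The Hermite expansion of $\psi_i$ starts in degree $2j+2$. For two frames $W,W'$, this gives
$$|E\,\psi_i(W^Tg)\psi_i(W'^Tg)|\le\|\psi_i\|^2\,\|W^TW'\|_{\rm op}^{2j+2}.$$
Independent uniform unit vectors satisfy $E\langle u,u'\rangle^{2m}\le(m/d')^m$. By Jensen's inequality, independent frames satisfy $E\|W^TW'\|_F^{2m}\le(q^2m/d')^m$. Terms with different $I$ are orthogonal, so for constants $B,B'$,
$$E[\Psi^2\mid\mathcal H]\le\sum_{s=1}^D\Big(\frac{eNB}{s}\Big)^s\Big(\frac{q^2s(j+1)}{d'}\Big)^{s(j+1)}\le\sum_{s=1}^D\Big(\frac{B'ND^j}{d^{j+1}}\Big)^s=o(1).$$

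Under the hypothesis of (c), $E[f(A')\mid\mathcal H]\ge1-o_P(1)$, because $f\ge0$ always and $f\ge1$ whenever the radius exceeds $\varepsilon$. Cauchy–Schwarz now gives $E[f(A)^2\mid\mathcal H]\ge1-o_P(1)$. ∎

**Proof of Theorem 8.** A certificate for $\varepsilon$ is also one for any larger value, so assume $\varepsilon\ge d\log^2n/n$. Put
$$L=2^{\lceil8K/c_3\rceil},\qquad h=L\varepsilon.$$
Choose $\varepsilon_*$ so small that $Lh\le t_1$ and $c_4Lh<p_{\min}$.

By Proposition 12(c), each dyadic band in $(h,Lh]$ contributes at least $c_3$ to $\hat E[1/\gamma]$. For every point, one of its two nearest centroids is not its own. By the pigeonhole principle, there are a label $l$ and a set $J$ outside cluster $l$ such that $\Sigma:=\hat E[1_J/\gamma]\ge8$ and, for $i\in J$,
$$h<\gamma_i\le Lh,\qquad|x_i-\mu_l|^2-|x_i-\mu_{\ell(i)}|^2\le\gamma_i.$$
The set $J$ is determined by $\mathcal H$, and $|J|\le c_4Lhn=O(\varepsilon n)$.

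For $i\in J$, let $s_i$ equal $1$ and $-1$ with probability $h^2/(4\gamma_i^2)$ each, and $0$ otherwise. With independent standard normal $z_i$, put
$$Y_i=\frac{\gamma_i}{h}s_i+\frac{z_i}{\sqrt2}.$$
This law is symmetric, has variance one, and has density at most $\sqrt2e^{L^2}$ relative to $N(0,1)$. Apply Proposition 13 with $j=q=1$, and work on the data $A'$. The centroids and all differences of squared distances to them are unchanged.

Let $\mathcal C'$ move $F=\{i\in J:s_i=1\}$ to cluster $l$. Since $nh\to\infty$, Chebyshev's inequality gives, up to factors $1+o_P(1)$,
$$\hat E[\gamma1_F]=\frac{h^2\Sigma}4,\qquad\hat E[Y1_F]=\frac{h\Sigma}4,\qquad\frac{|F|}n\ge\frac{h\Sigma}{4L}\ge2\varepsilon.$$
By Proposition 13(a,b), the vector $v_l$ in (3) satisfies
$$W^Tv_l=\hat E[Y1_F]+O_P\big(\sqrt{d|F|}/n\big).$$
The error is $o_P(h)$ because $nh\gg d$. Therefore (3) gives
$$\operatorname{Loss}(\mathcal C')-\operatorname{Loss}(\mathcal C)\le(1+o_P(1))\frac{h^2\Sigma}4-(1-o_P(1))\frac{h^2\Sigma^2}{16}.$$
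Since $\Sigma\ge8$, this is negative with probability tending to one.

Finally, $|F|/n<p_{\min}$. So no cluster is emptied, and $d^{EM}(\mathcal C,\mathcal C')=|F|/n>\varepsilon$. Proposition 13(c) finishes the proof. ∎

**Proof of Theorem 9.** Put $y_0=c'K^{1/(2j)}$, with $c'=c'(j)$ small. Add to the standard normal density the constant $1/K$ on $[y_0,y_0+1]$ and on its reflection. On $[-1,1]$, subtract the polynomial of degree at most $2j+1$ that restores the moments of degrees $0,\dots,2j+1$.

The odd moments to be removed vanish, and the even ones are at most $2(y_0+1)^{2j}/K$. The polynomial depends linearly on these moments. For small $c'$ and large $K$, it is therefore below the normal density on $[-1,1]$. We obtain a probability law $\nu$ with bounded density relative to $N(0,1)$ and with $\nu([y_0,\infty))\ge1/K$.

Apply Proposition 13 with $q=K$, $J=[n]$ and $\nu_i=\nu^{\otimes K}$. Define $\ell'(i)=\arg\max_kY_{ik}$. These labels are uniform and independent of $\mathcal H$, so $d^{EM}(\mathcal C,\mathcal C')\to1-1/K$ in probability.

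With probability at least $1/2$, some coordinate $k\ge2$ of $Y_i$ is at least $y_0$. Otherwise the maximum is at least the first coordinate, which is independent of that event and has mean zero. Hence $E\max_kY_{ik}\ge y_0/2$. Writing $W_k$ for the columns of $W$, Proposition 13(b) gives, on $A'$,
$$\Big(\sum_kp'_k|\mu'_k|^2\Big)^{1/2}\ge\hat E\langle W_{\ell'},x\rangle\ge y_0/2-o_P(1).$$

The centroids of $\mathcal C$ are the same on $A'$ as on $A$. By Proposition 10(a),
$$\Big(\sum_kp_k|\mu_k|^2\Big)^{1/2}\le\rho\delta+2\sqrt{\log(eK)}+o(1).$$
This is below $y_0/3$ when $c_2$ is small and $K_0$ is large. By (1), $\mathcal C'$ has smaller loss than $\mathcal C$ on $A'$ with probability tending to one. Since $nD^j=o(d^{j+1})$, Proposition 13(c) applies. ∎
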